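\documentclass[a4paper,11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{assA}{Assumption A}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\X}{\mathbb X}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Hc}{\mathcal H}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\pen}{\operatorname{pen}}
\numberwithin{equation}{section}

\title[Talagrand's inequality without infinite divisibility]{Talagrand's inequality for Gibbs, determinantal and Cox point processes with application to adaptive intensity estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

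\begin{document}
\maketitle

\begin{abstract}
We prove Talagrand's inequality for suprema of linear statistics of interacting point processes. Under mild assumptions on the conditional intensity, it holds for a process and its conditional laws if and only if single linear statistics have variances of Poisson order under these laws. Both properties are also equivalent to Wu's logarithmic Sobolev inequality. For repulsive Gibbs processes all three hold when the activity times the integrated Mayer function is less than $e$, and this threshold is sharp. As an application we estimate the intensity adaptively from a single realization.
\end{abstract}

\noindent\emph{Keywords:} Gibbs point process, determinantal point process, Cox process, concentration inequality, entropy method, adaptive estimation.

\section{Introduction}

Gibbs, determinantal and Cox processes are the standard models for point patterns that show repulsion or clustering \cite{MW,LMR}. Gibbs processes are also the basic models of continuum statistical mechanics. The first part of this paper establishes concentration inequalities for suprema of their linear statistics. The second part applies these inequalities to non-parametric intensity estimation.

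For independent observations, Talagrand \cite{Tal} showed that the supremum of a bounded empirical process concentrates around its mean much like a single sum, however large the index class is. Ledoux \cite{Led} derived this by the entropy method, and good constants were found by Massart \cite{Mas}, Bousquet \cite{Bou}, and Klein and Rio \cite{KR}. Reynaud-Bouret \cite{RB} and Kroll \cite{Kro} carried these results over to Poisson point processes (PPPs). Their proofs cut the process into many independent pieces. Kroll \cite[Section~2]{Kro} therefore asks whether, and how, such inequalities can be obtained without infinite divisibility, and mentions Cox processes in particular.

We answer this question by a criterion. Hide every point of the process independently, and consider the law of the hidden points given the visible ones. Theorem~\ref{thm:main} says that Talagrand's inequality holds for these conditional laws exactly when they satisfy
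\[
\var\Big(\int s\,dN\Big)\le \kappa\,\E\int s^2\,dN
\]
for single functions $s$. A bound on two-point correlations thus gives both tails of the supremum over an arbitrary class of signed functions. The constants do not depend on the volume, and the interaction may have infinite range. For a repulsive pair potential $\phi$ and activity $z$, we verify the criterion when $z\int(1-e^{-\phi})<e$, and we show that $e$ cannot be increased on general spaces (Theorem~\ref{thm:gibbs}). Determinantal processes with kernel of norm less than one and a class of Cox processes are treated in Theorem~\ref{thm:dppcox}. In all three cases the variance factor has the form found in \cite{KR,Kro}.

Let us compare this with earlier work on dependent data. Samson \cite{Sam} proved Talagrand-type inequalities for uniformly mixing sequences. For determinantal processes there are bounds for Lipschitz functionals \cite{PP}, bounded-difference inequalities \cite{AP}, and uniform bounds obtained from nets \cite{BGST}. They do not give concentration of a general supremum with a Bernstein variance. For Gibbs processes in the continuum, Poincar\'e inequalities are proved in \cite{BCC,BCDP,KKO}, and in \cite{KVZ} for finite-range repulsion under strong spatial mixing. Dai Pra and Posta \cite{DP} proved a modified logarithmic Sobolev inequality for $z\int(1-e^{-\phi})<1$. Our results extend that range to $e$, the threshold up to which Michelen and Perkins \cite{MP} proved uniqueness and analyticity. Theorem~\ref{thm:main} is a continuum counterpart of the equivalence between mixing and logarithmic Sobolev inequalities due to Stroock and Zegarli\'nski \cite{SZ}. We know of no earlier version of Talagrand's inequality for Gibbs point processes.

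In place of the splitting into independent pieces, we reveal the points one at a time. For discrete measures this scheme is the field dynamics of \cite{CFYZ} and the negative-fields localization of \cite{CE}, and its Poisson version appears in \cite{KL}. Controlling entropy through covariances along such a flow is an idea of \cite{BB,CE}. One step of our proof is a form of entropic independence \cite{AJKPV}. For discrete determinantal measures, related entropy inequalities are known from \cite{HS,AJKPV}. The main new step is a differential inequality for a truncated entropy production (Lemma~\ref{lem:flow}), in which only the pair correlations of the untilted conditional laws appear. The variance bound below $e$ uses the recursion of \cite{MP}, and the final Herbst argument is standard \cite{Mas,BLM}.

Our inequalities are of Bernstein type. We do not recover the constants of \cite{KR}, nor the logarithmic gain in the far tail. For determinantal kernels of norm one we obtain only an upper tail around a larger centring (Remark~\ref{rem:proj}), which suffices for the application.

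Section~\ref{s:conc} states the concentration results and Section~\ref{s:est} treats intensity estimation. The proofs are in the appendices.

\section{Concentration inequalities for interacting point processes}\label{s:conc}

Let $\Lambda$ be a finite measure on a Polish space $\X$, and let $\Pi_t$ be the law of the PPP with intensity measure $t\Lambda$. For a function $G$ of finite configurations put $D_xG(\eta)=G(\eta+\delta_x)-G(\eta)$. We consider a point process $N$ with law $\PP=p\,\Pi_1$, where
\[
p(\eta+\delta_x)\le p(\eta)\qquad\text{for all $x$ and $\eta$.}
\]
This is local stability, with the stability bound absorbed into $\Lambda$. A configuration $\eta$ is \emph{admissible} if $p(\eta)>0$. The conditional (Papangelou) intensity is $c(x,\eta)=p(\eta+\delta_x)/p(\eta)\le1$ for admissible $\eta$, and zero otherwise. Let $\rho$ be the intensity measure of $N$.

For $t\in[0,1]$ and admissible $\eta$ define
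\[
p_t(\eta)=\int p(\eta+\xi)\,\Pi_t(d\xi),\qquad
\PP_{t,\eta}(d\xi)=\frac{p(\eta+\xi)}{p_t(\eta)}\,\Pi_t(d\xi).
\]
If each point of $N$ is hidden with probability $t$, then $\PP_{t,\eta}$ is the law of the hidden points given that the visible ones form $\eta$. We call the $\PP_{t,\eta}$ with $t>0$ the \emph{conditional laws}. They include $\PP=\PP_{1,0}$. Each of them is a process of the same kind, with reference measure $t\Lambda$ and conditional intensity $c(x,\eta+\cdot)$. Its own conditional laws belong to the same family.

Let $\Sc$ be a countable class of measurable functions from $\X$ to $[-1,1]$, and set
\[
I(s)=\int s\,d(N-\rho),\qquad Z=\sup_{s\in\Sc}I(s),\qquad \Sigma^2=\E\sup_{s\in\Sc}\int s^2\,dN .
\]
Write $\Ent(Y)=\E[Y\log Y]-\E Y\log\E Y$ and $\psi(y)=ye^y-e^y+1$. We consider three properties.
\begin{itemize}
\item[(V)] For all bounded $s$, $\ \var I(s)\le\kappa\int s^2\,d\rho$.
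\item[(LS)] For all $F$ such that $D_xF(\eta)$ is bounded,
\[
\Ent\big(e^{F(N)}\big)\le C\,\E\int e^{F(N)}\psi\big(D_xF(N)\big)\,c(x,N)\,\Lambda(dx).
\]
\item[(T)] For all $\Sc$ and all $x>0$,
\[
\PP(|Z-\E Z|\ge x)\le2\exp\Big(-\frac{x^2}{C(\Sigma^2+x)}\Big).
\]
\end{itemize}
For PPPs, (LS) is Wu's inequality \cite{Wu}. Property (T) is the Bernstein form of Talagrand's inequality, with the variance factor of \cite{Tal}.

\begin{assA}
There are constants $a,b\ge1$ such that for all $x,\eta,\xi$
\[
c(x,\eta+\xi)\le a\,c(x,\eta),
\]
and $\int|D_xc(y,\eta)|\,\Lambda(dy)\le b$ whenever $\eta+\delta_x$ is admissible.
\end{assA}

No smallness is required, so Assumption A does not exclude phase transitions. It holds for every integrable repulsive pair interaction. It also holds in $\mathbb R^d$, at bounded activity, for every finite-range interaction whose conditional intensity is bounded above and away from zero. The area-interaction process is an example. The assumption passes to the conditional laws with the same constants.

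\begin{thm}\label{thm:main}
Let Assumption A hold. Suppose that one of the properties \textup{(V)}, \textup{(LS)}, \textup{(T)} holds for all conditional laws with a common constant. Then so do the other two, with constants that depend only on the given one and on $a$ and $b$.
\end{thm}

\begin{rem}
A Poincar\'e inequality for the birth-and-death dynamics gives (V) when it is applied to a linear statistic. Theorem~\ref{thm:main} therefore turns every spectral gap estimate that is uniform over the conditional laws into (LS) and (T). Since $\psi(y)\le y(e^y-1)$, property (LS) contains the modified logarithmic Sobolev inequality studied in \cite{DP}.
\end{rem}

There is also a version with explicit constants. Put
\[
c_t(x,\eta)=\frac{p_t(\eta+\delta_x)}{p_t(\eta)},\qquad
\Gamma_t(x,y,\eta)=\frac{p_t(\eta+\delta_x+\delta_y)}{p_t(\eta)}-c_t(x,\eta)c_t(y,\eta).
\]
We often suppress $\eta$, and we write $\Gamma_t[u,v]=\iint u(x)v(y)\Gamma_t(x,y)\,\Lambda(dx)\Lambda(dy)$. By the Mecke formula, $\PP_{t,\eta}$ has intensity measure $tc_t\Lambda$, and under this law
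\begin{equation}\label{eq:var}
\var\Big(\int u\,d\xi\Big)=t\int u^2c_t\,d\Lambda+t^2\,\Gamma_t[u,u].
\end{equation}
Consider the following conditions, with $A\ge1$ and $k\ge0$. They are required for all $t\in[0,1]$, all admissible $\eta$, all $x$ and $\xi$, and all bounded $u$.
\begin{itemize}
\item[(C1)] $c(x,\eta+\xi)\le A\,c_t(x,\eta)$.
\item[(C2)] $\Gamma_t[u,u]\le k\int u^2c_t\,d\Lambda$.
\end{itemize}
Both pass to the conditional laws with the same constants. Let
\[
V=\sup_{s\in\Sc}\int s^2\,d\rho,\qquad R=\E\sup_{s\in\Sc}\sum_{x\in N}\varepsilon_xs(x),
\]
where the $\varepsilon_x$ are independent random signs.

\begin{prop}\label{prop:expl}
Assume \textup{(C1)} and \textup{(C2)}, and put $C_0=\exp(2eAk)$.
\begin{itemize}
\item[a)] For $|\theta|\le1/(2C_0)$, $\ \log\E e^{\theta(Z-\E Z)}\le6AC_0\Sigma^2\theta^2$.
\item[b)] For $x>0$, each of $\PP(Z\ge\E Z+x)$ and $\PP(Z\le\E Z-x)$ is at most
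\[
\exp\Big(-\frac{x^2}{4C_0(6A\Sigma^2+x)}\Big).
\]
\item[c)] $\Sigma^2\le AV+4R$.
\end{itemize}
\end{prop}

For the three classical families we can replace $\Sigma^2$ by
\[
\upsilon=\sup_{s\in\Sc}\var I(s)+\E\sup_{s\in\Sc}|I(s)| .
\]
For symmetric classes this is, up to a factor of two, the variance factor in \cite{KR,Kro}. We write (T$'$) for property (T) with $\upsilon$ in place of $\Sigma^2$.

A \emph{repulsive Gibbs process} has density $p(\eta)\propto\prod_{\{x,y\}\subset\eta}(1-f(x,y))$, where the Mayer function $f=1-e^{-\phi}$ is symmetric and takes values in $[0,1]$. Here $\Lambda$ is the activity measure. Put
\[
B=\sup_x\int f(x,y)\,\Lambda(dy).
\]
Assumption A holds with $a=1$ and $b=B\vee1$. The conditional laws are Gibbs processes with the same interaction and a smaller activity.

\begin{thm}\label{thm:gibbs}
Let $N$ be a repulsive Gibbs process.
\begin{itemize}
\item[a)] If all conditional laws satisfy \textup{(V)} with constant $\kappa$, then $N$ satisfies \textup{(LS)}, \textup{(T)} and \textup{(T$'$)} with constants that depend only on $B$ and $\kappa$.
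\item[b)] If $B<e$, the hypothesis of a) holds with $\kappa=1+B/(1-\sqrt{B/e})$.
\item[c)] For every $B>e$ and every $C$, there is a repulsive Gibbs process with this value of $B$ for which \textup{(T)} and \textup{(T$'$)} fail with constant $C$.
\end{itemize}
\end{thm}

For instance, part b) covers hard spheres with exclusion distance $r$ and activity $z$ whenever $z$ times the volume of a ball of radius $r$ is less than $e$. The constants are uniform in the window and in the boundary condition.

In the next theorem, a determinantal kernel is a Hermitian trace-class kernel $K$ with $0\le K\le1$.

\begin{thm}\label{thm:dppcox}
\leavevmode
\begin{itemize}
\item[a)] Let $N$ be determinantal with $\|K\|\le\varrho<1$. Then \textup{(C1)} and \textup{(C2)} hold with $A=1/(1-\varrho)$ and $k=0$, and \textup{(T$'$)} holds with a constant that depends only on $\varrho$.
\item[b)] Let $N$ be a Cox process directed by $\Xi\Lambda$, where $1/A\le\Xi\le1$. Suppose that $\var(\int u\,\Xi\,d\Lambda)\le\sigma^2\int u^2d\Lambda$ for all bounded $u$, whenever the law of $\Xi$ is reweighted by
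\[
e^{-r\int\Xi\,d\Lambda}\prod_{x\in\eta}\Xi(x)
\]
with $r\in[0,1]$ and a finite configuration $\eta$. Then \textup{(C1)} and \textup{(C2)} hold with $k=A\sigma^2$, and \textup{(T$'$)} holds with a constant that depends only on $A$ and $\sigma$.
\end{itemize}
\end{thm}

\begin{rem}
Let $\Xi$ equal $\zeta_j$ on the $j$-th cell of a finite partition whose cells have $\Lambda$-measure at most one. Let $\zeta$ be a Gaussian vector with covariance at most $\sigma^2\mathrm{Id}$, conditioned to have all coordinates in $[1/A,1]$. The weights in b) are log-concave in $\zeta$. Hence the Brascamp--Lieb inequality \cite{BL} gives the hypothesis of b), with no smallness condition on $\sigma$.
\end{rem}

\begin{rem}\label{rem:proj}
Let $N$ be any determinantal process, for example one with a projection kernel. Keep each point with probability $1/2$. The resulting process $N'$ has kernel $K/2$, so Theorem~\ref{thm:dppcox} applies to it. Since $N=\E[2N'\mid N]$, the expectation of a convex functional of $N$ is at most that of the same functional of $2N'$. In particular, Proposition~\ref{prop:expl} a) bounds the upper tail of $Z$ around $\E\sup_s\int s\,d(2N'-\rho)$, with absolute constants.
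\end{rem}

\section{Non-parametric intensity estimation}\label{s:est}

\subsection{Model assumptions}
We observe one realization of a point process $N$ on $[0,1]^d$ with intensity measure $n\lambda(x)\,dx$, where $0\le\lambda\le L$. We assume that one of the following holds for a known number $\kappa$.
\begin{itemize}
\item[(i)] $N$ satisfies (C1) and (C2), and $\kappa\ge1+k$.
\item[(ii)] $N$ is determinantal, with an arbitrary unknown kernel, and $\kappa\ge2$.
\end{itemize}
Case (i) includes the Gibbs processes of Theorem~\ref{thm:gibbs} b); see \eqref{eq:VtoC2} below. The interaction and the bound $L$ need not be known.

Let $(\phi_j)_{j\in\mathbb Z^d}$ be the real tensor trigonometric basis of $L^2([0,1]^d)$. Put $\beta_j=\int\phi_j\lambda\,dx$ and $\widehat\beta_j=n^{-1}\int\phi_j\,dN$, and define
\[
\lambda_m=\sum_{|j|_\infty\le m}\beta_j\phi_j,\qquad
\widehat\lambda_m=\sum_{|j|_\infty\le m}\widehat\beta_j\phi_j,\qquad d_m=(2m+1)^d .
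\]

\subsection{Adaptive estimation}
We use model selection \cite{BBM} with a random penalty, as in \cite{Kro}. Among all $m$ with $d_m\le n$, let $\widehat m$ minimize
\[
-\|\widehat\lambda_m\|^2+\pen_m,\qquad \pen_m=16\kappa(\widehat\beta_0+1)\frac{d_m}{n}.
\]

\begin{thm}\label{thm:est}
For all $n\ge1$,
\[
\E\|\widehat\lambda_{\widehat m}-\lambda\|^2\le\min_{m:\,d_m\le n}\Big\{3\|\lambda-\lambda_m\|^2+64\kappa(\beta_0+1)\frac{d_m}{n}\Big\}+\frac Cn ,
\]
where $C$ depends only on $L$, $\kappa$ and, in case \textup{(i)}, on $A$.
\end{thm}

On bounded subsets of a periodic Sobolev ball of order $\alpha$, the estimator thus attains the Poisson rate $n^{-2\alpha/(2\alpha+d)}$ without knowledge of $\alpha$.

\appendix

\section{Proofs of Proposition~\ref{prop:expl} and Theorem~\ref{thm:main}}

\subsection{Notation and preparatory results}
We use the Georgii--Nguyen--Zessin identity, which follows from the Mecke formula:
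\begin{equation}\label{eq:GNZ}
\E\int G(x,N)\,N(dx)=\E\int G(x,N+\delta_x)\,c(x,N)\,\Lambda(dx).
\end{equation}
Condition (C1) with $t=1$ and $\eta=0$ says that
\begin{equation}\label{eq:dom}
c(x,\xi)\,\Lambda(dx)\le A\,\rho(dx)\qquad\text{for all }\xi .
\end{equation}
Iterating \eqref{eq:GNZ}, we see that the $m$-th factorial moment measure is at most $(A\rho)^{\otimes m}$. Expanding $\prod_{x\in N}(1+(e^{h(x)}-1))$ then gives
\begin{equation}\label{eq:laplace}
\log\E e^{\int h\,dN}\le A\int(e^h-1)\,d\rho\qquad\text{for }h\ge0 .
\end{equation}

Fix $F$ with bounded differences and $\E e^{F(N)}=1$, and put $q=e^Fp$. Define $q_t$, $\QQ_{t,\eta}$ and $\tilde c_t$ from $q$ in the same way as $p_t$, $\PP_{t,\eta}$ and $c_t$ were defined from $p$. Thus $\tilde c_0=e^{D_xF}c$, and
\begin{equation}\label{eq:mean}
c_t(x,\eta)=\int c(x,\eta+\xi)\,\PP_{t,\eta}(d\xi),\qquad
\tilde c_t(x,\eta)=\int\tilde c_0(x,\eta+\xi)\,\QQ_{t,\eta}(d\xi).
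\end{equation}
Put $w=\tilde c_t/c_t$, with $w=1$ where $c_t=0$, and put $u=w-1$.

The ratios $p_t/p$ and $q_t/q$ are bounded above and away from zero on admissible configurations, by constants depending on $\Lambda(\X)$ and $\sup|D_xF|$. Hence so is $w$. All functions below and their time derivatives grow at most exponentially in the number of points. This justifies differentiation under the integral sign and the use of the formula $\frac d{dt}\int G\,d\Pi_t=\iint D_xG\,\Lambda(dx)\,d\Pi_t$.

In particular, $\partial_tq_t=\int D_yq_t\,\Lambda(dy)$. Define
\[
\Ac_tG(\eta)=\int\tilde c_t(y,\eta)\,D_yG(\eta)\,\Lambda(dy).
\]
Since $D_y(q_rG)-G\,D_yq_r=q_r\,\tilde c_r(y)\,D_yG$, we have for $r\le t$
\begin{equation}\label{eq:ito}
\frac d{dr}\int(q_rG_r)(\eta+\xi)\,\Pi_{t-r}(d\xi)=\int\big(q_r(\partial_r-\Ac_r)G_r\big)(\eta+\xi)\,\Pi_{t-r}(d\xi).
\end{equation}
Note that $\Gamma_t(x,y)=c_t(y)D_yc_t(x)=c_t(x)D_xc_t(y)$. The quotient rule gives
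\begin{equation}\label{eq:drift}
\partial_tc_t(x)=\int\Gamma_t(x,y)\,\Lambda(dy),\qquad \partial_t\tilde c_t(x)=\Ac_t\tilde c_t(x).
\end{equation}

\begin{lem}\label{lem:A}
Under Assumption A, condition \textup{(C1)} holds with $A=ae^{ab}$. Moreover, for $t\le t_0=1/(2b)$,
\begin{equation}\label{eq:schur}
\int|\Gamma_t(x,y)|\,\Lambda(dy)\le2b\,c_t(x).
\end{equation}
\end{lem}

\begin{proof}
Take $F=0$ and $G=c(x,\cdot)$. By \eqref{eq:mean} we have $c_r\le ac$, so
\[
|\Ac_rG|\le a\int c(y)|D_yc(x)|\,\Lambda(dy)=a\,c(x)\int|D_xc(y)|\,\Lambda(dy)\le ab\,G .
\]
The integral on the left of \eqref{eq:ito} equals $p_t(\eta)c_t(x,\eta)$ at $r=0$ and $p_t(\eta)c(x,\eta)$ at $r=t$. Gronwall's lemma gives $c(x,\eta)\le e^{ab}c_t(x,\eta)$, and (C1) follows.

Next let $\beta(t)$ be the supremum of $\int|D_xc_t(y,\eta)|\,\Lambda(dy)$ over admissible $\eta+\delta_x$. This function is bounded and continuous, and $\beta(0)\le b$. For $|v|\le1$ put $G_t=\int v(y)c_t(y)\,\Lambda(dy)$. By \eqref{eq:drift}, $\partial_tG_t=\int c_t(y)D_yG_t\,\Lambda(dy)$. With $L_0=\Lambda(\X)$ we obtain
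\begin{align*}
(\partial_t+L_0)D_xG_t(\eta)={}&\Big(L_0-\int c_t(y,\eta+\delta_x)\,\Lambda(dy)\Big)D_xG_t(\eta)\\
&+\int c_t(y,\eta+\delta_x)\,D_xG_t(\eta+\delta_y)\,\Lambda(dy)\\
&+\int D_xc_t(y,\eta)\,D_yG_t(\eta)\,\Lambda(dy).
\end{align*}
Only admissible configurations contribute, and $0\le c_t\le1$. So the right-hand side is at most $(L_0+\beta(t))\beta(t)$ in absolute value. Multiply by $e^{L_0t}$, integrate, take the supremum over $v,x,\eta$, and apply Gronwall's lemma. This gives $\beta(t)\le b\exp(\int_0^t\beta)$. Hence $\exp(-\int_0^t\beta)\ge1-bt$, and $\beta(t)\le b/(1-bt)\le2b$ for $t\le t_0$.
\end{proof}

Let $\ell(w)=w\log w-w+1$. For $M>1$ let
\[
\ell_M(w)=\ell(w\wedge M)+(w-M)_+\log M,\qquad v=w\wedge M-1 .
\]
The function $\ell_M$ is convex and continuously differentiable on $(0,\infty)$, and $\ell_M\le\ell$. Since $\ell''\ge1/M$ on $(0,M]$, we have $v^2\le2M\ell(w\wedge M)$. Write $\mathbb E_tG=\int q_tG\,d\Pi_{1-t}$. This is the expectation with respect to the visible points under the tilted law $q\,\Pi_1$. Define
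\[
\Ic(t)=\mathbb E_t\int c_t\,\ell(w)\,d\Lambda,\qquad
\Jc(t)=\mathbb E_t\int c_t\,\ell_M(w)\,d\Lambda,\qquad
\Hc(t)=\int_0^t\Ic(r)\,dr .
\]
Because $\ell(e^y)=\psi(y)$, the quantity $\Ic(0)$ is the expectation on the right-hand side of (LS).

\begin{lem}\label{lem:flow}
We have $\Hc(t)=\mathbb E_t\,\mathrm{KL}(\QQ_{t,\eta}\mid\PP_{t,\eta})$, and in particular $\Hc(1)=\Ent(e^F)$. Moreover,
\begin{equation}\label{eq:key}
\Jc'(t)\le\mathbb E_t\,\Gamma_t[v,u].
\end{equation}
\end{lem}

\begin{proof}
Formula \eqref{eq:ito} with $t=1$ and $\eta=0$ reads $\frac d{dr}\mathbb E_rG_r=\mathbb E_r(\partial_r-\Ac_r)G_r$. For $G_t=\log(q_t/p_t)$ we have
\[
\partial_tG_t=\int(\tilde c_t-c_t)\,d\Lambda,\qquad \Ac_tG_t=\int\tilde c_t\log w\,d\Lambda .
\]
Hence $\frac d{dt}\mathbb E_tG_t=-\Ic(t)$, and $\Hc(t)=\mathbb E_0F-\mathbb E_tG_t$. The first claim follows because
\[
\mathrm{KL}(\QQ_{t,\eta}\mid\PP_{t,\eta})=\int F(\eta+\xi)\,\QQ_{t,\eta}(d\xi)-G_t(\eta).
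\]

For the second claim, put $\Phi(\tilde c,c)=c\,\ell_M(\tilde c/c)$ and $\Phi(0,0)=0$. This function is jointly convex, and $\partial_c\Phi=\ell_M(w)-w\ell_M'(w)=-v$. Evaluate $\Phi$ at $(\tilde c_t(x),c_t(x))$. If $c(x,\eta)=0$, all terms below vanish. Otherwise convexity gives
\[
\Ac_t\Phi\ge\partial_{\tilde c}\Phi\,\Ac_t\tilde c_t(x)+\partial_c\Phi\,\Ac_tc_t(x).
\]
Also $\Ac_tc_t(x)=\int\Gamma_t(x,y)w(y)\,\Lambda(dy)$. Together with \eqref{eq:drift}, this yields
\[
(\partial_t-\Ac_t)\Phi\le\partial_c\Phi\int\Gamma_t(x,y)(1-w(y))\,\Lambda(dy)=v(x)\int\Gamma_t(x,y)u(y)\,\Lambda(dy).
\]
Integrate over $x$ and apply $\mathbb E_t$.
\end{proof}

\begin{lem}\label{lem:restricted}
Under \textup{(C1)} and \textup{(C2)}, the inequality in \textup{(LS)} holds with constant $C_0=\exp(2eAk)$ for all $F$ with $|D_xF|\le1$.
\end{lem}

\begin{proof}
By \eqref{eq:mean} and (C1), $w\le eA$. For $M=eA$ we thus have $v=u$ and $\Jc=\Ic$. Then \eqref{eq:key} and (C2) give
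\[
\Ic'(t)\le k\,\mathbb E_t\int u^2c_t\,d\Lambda\le2eAk\,\Ic(t).
\]
Hence $\Hc(1)\le C_0\,\Ic(0)$.
\end{proof}

\begin{lem}\label{lem:herbst}
Assume \eqref{eq:dom}, and assume that the inequality in \textup{(LS)} holds with a constant $C\ge1$ for all $F$ with $|D_xF|\le1$. Then parts a) and b) of Proposition~\ref{prop:expl} hold with $C$ in place of $C_0$.
\end{lem}

\begin{proof}
By dominated convergence we may take $\Sc$ finite. Let $s_\eta$ be the first function that attains $Z(\eta)$. Then
\[
s_\eta(x)\le D_xZ(\eta)\le s_{\eta+\delta_x}(x).
\]
For $|y|\le1$ we have $\psi(y)\le y^2$ and $e^{-y}\psi(y)\le y^2$. Distinguishing the sign of $D_xZ$, we obtain for $|\theta|\le1$
\[
e^{\theta Z(\eta)}\psi(\theta D_xZ(\eta))\le\theta^2\Big(e^{\theta Z(\eta)}s_\eta(x)^2+e^{\theta Z(\eta+\delta_x)}s_{\eta+\delta_x}(x)^2\Big).
\]
Put $W=\max_s\int s^2\,dN$. Applying \eqref{eq:dom} to the first term and \eqref{eq:GNZ} to the second, we get
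\begin{equation}\label{eq:entZ}
\Ent(e^{\theta Z})\le C\theta^2\,\E\big[(AV+W)e^{\theta Z}\big].
\end{equation}

The same argument applies to $W$. Here $D_xW\ge0$, so only the second term occurs. Since $s^4\le s^2$, we obtain $\Ent(e^{\theta W})\le C\theta^2\,\E[We^{\theta W}]$. For $g(\theta)=\log\E e^{\theta W}$ this reads $(g/\theta)'\le Cg'$. Hence $g(\theta)\le\theta\Sigma^2/(1-C\theta)$ for $0<\theta<1/C$, and so $g(1/(2C))\le\Sigma^2/C$. The duality formula for entropy now gives
\[
\E[We^{\theta Z}]\le2C\,\Ent(e^{\theta Z})+2\Sigma^2\,\E e^{\theta Z}.
\]
Insert this into \eqref{eq:entZ} and use $V\le\Sigma^2$. For $|\theta|\le1/(2C)$ we find
\[
\Ent(e^{\theta Z})\le6AC\Sigma^2\theta^2\,\E e^{\theta Z}.
\]
Herbst's integration gives a). Part b) follows from Markov's inequality with $\pm\theta=x/(12AC\Sigma^2+2Cx)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expl}}
Parts a) and b) follow from Lemmata~\ref{lem:restricted} and~\ref{lem:herbst}. For c) we use the contraction principle \cite[Section~4.2]{LT}: if the $\varphi_i$ are $1$-Lipschitz, then
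\[
\E\sup_{y\in T}\sum_i\varepsilon_i\varphi_i(y_i)\le\E\sup_{y\in T}\sum_i\varepsilon_iy_i .
\]
Take $\Sc$ finite, and split $N=N_1+N_2$ by fair coins. Let $s_*$ maximize $\int s^2\,dN_1$. Given $N_1$, the process $N_2$ has law $\PP_{1/2,N_1}$. By \eqref{eq:mean} and \eqref{eq:dom}, its intensity measure is at most $A\rho/2$. Therefore
\[
\Sigma^2\le2\,\E\int s_*^2\,dN_1\le2\,\E\sup_s\int s^2\,d(N_1-N_2)+AV\le4R+AV,
\]
where the last step uses that $y\mapsto y^2$ is $2$-Lipschitz on $[-1,1]$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:A}, (C1) holds for all conditional laws. The family of conditional laws is closed under conditioning, so it suffices to prove each conclusion for $\PP$.

\emph{(LS) implies (T).} This is Lemma~\ref{lem:herbst}.

\emph{(T) implies (V).} Let $\int s^2\,d\rho=1$, and write $s=s'+s''$ with $s'=s\,1_{\{|s|\le1\}}$. Property (T) for the class $\{s'\}$ bounds $\var I(s')$ in terms of $C$. Further, $\int|s''|\,d\rho\le1$. By \eqref{eq:GNZ} and \eqref{eq:dom},
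\[
\var I(s'')\le\E\Big(\int|s''|\,dN\Big)^2\le1+A .
\]

\emph{(V) implies (LS).} For $t\le t_0$ we use \eqref{eq:schur}, the symmetry of $\Gamma_t$ and $2|u(x)u(y)|\le u(x)^2+u(y)^2$. For $t\ge t_0$ we use \eqref{eq:var} and (V). This shows that
\begin{equation}\label{eq:VtoC2}
\text{(C2) holds with }k=2b(\kappa\vee1).
\end{equation}
So Proposition~\ref{prop:expl} applies to all conditional laws. Now let $F$ have bounded differences of any size, and take $M=2A$. We treat small and large $t$ separately.

\emph{Examination of $t\le t_0$.} We have $u=v+(w-M)_+$, $|v|\le M$, and $\log M\ge1/2$. By \eqref{eq:schur},
\[
\Gamma_t[v,u]\le2b\int\big(v^2+M(w-M)_+\big)c_t\,d\Lambda\le4bM\int\ell_M(w)\,c_t\,d\Lambda .
\]
Hence \eqref{eq:key} gives $\Jc(t)\le e^{2M}\Jc(0)\le e^{2M}\Ic(0)$.

To bound $\Ic-\Jc$, put $\Psi(\alpha,\gamma)=\sup_{h\ge0}\{\alpha h-\gamma(e^h-1)\}$. This function is jointly convex and non-increasing in $\gamma$, and
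\[
c_t\,(\ell-\ell_M)(w)=\Psi(\tilde c_t,Mc_t).
\]
By (C1), $Mc_t(x,\eta)\ge\int c(x,\eta+\xi)\,\QQ_{t,\eta}(d\xi)$. Jensen's inequality and \eqref{eq:mean} therefore give
\[
\Ic(t)-\Jc(t)\le\mathbb E_0\int\Psi(\tilde c_0,c)\,d\Lambda\le\Ic(0).
\]
Altogether,
\begin{equation}\label{eq:small}
\Hc(t_0)\le(1+e^{2M})\,\Ic(0).
\end{equation}

\emph{Examination of $t\ge t_0$.} Fix $t$ and $\eta$. Write $\mu=tc_t\Lambda$ and $H=\mathrm{KL}(\QQ_{t,\eta}\mid\PP_{t,\eta})$. The law $\QQ_{t,\eta}$ has intensity measure $w\mu$. So for all bounded $h$,
\[
H\ge\int hw\,d\mu-\log\int e^{\int h\,d\xi}\,\PP_{t,\eta}(d\xi).
\]
First take $h=(\log(w/M))_+$. By \eqref{eq:laplace} for $\PP_{t,\eta}$ and $A\le M$,
\[
H\ge\int(\ell-\ell_M)(w)\,d\mu .
\]
Next take $h=v/(12AC_0M)$, so that $|h|\le1/(2C_0)$. Apply Proposition~\ref{prop:expl} a) to the class $\{2C_0h\}$ with $\theta=1/(2C_0)$. Since $v^2\le vu$, we obtain
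\[
H\ge\int(hu-6AC_0h^2)\,d\mu\ge\frac1{24AC_0M}\int vu\,d\mu .
\]
Moreover $\ell_M(w)\le vu$, because $\ell(w)\le(w-1)^2$ and $\log M\le M-1$. The two bounds together give $\int\ell(w)\,d\mu\le\alpha H$ with $\alpha=1+24AC_0M$.

Applying $\mathbb E_t$ and Lemma~\ref{lem:flow}, we get $t\Hc'(t)\le\alpha\Hc(t)$. With \eqref{eq:small} this yields
\[
\Ent(e^F)=\Hc(1)\le t_0^{-\alpha}\,\Hc(t_0)\le(2b)^{\alpha}(1+e^{2M})\,\Ic(0),
\]
which is (LS).\qed

\section{Proofs of Theorems~\ref{thm:gibbs} and~\ref{thm:dppcox}}

\subsection{Notation and preparatory results}
We say that $N$ has a proportion $\vartheta$ of \emph{free points} if it can be realized as
\[
N=N'+\sum_{x\in U}\frac{1+\varepsilon_x}{2}\,\delta_x,
\]
where, given the configurations $N'$ and $U$, the $\varepsilon_x$ are independent random signs, and where $\E[N-N'\mid N]\ge\vartheta N$.

\begin{lem}\label{lem:free}
If \textup{(C1)} holds and $N$ has a proportion $\vartheta$ of free points, then $\Sigma^2\le8A\upsilon/\vartheta$. In particular, \textup{(T)} implies \textup{(T$'$)}.
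\end{lem}

\begin{proof}
Conditioning on $(N',U)$, we get
\[
\var I(s)\ge\frac14\,\E\int s^2\,dU=\frac12\,\E\int s^2\,d(N-N')\ge\frac\vartheta2\int s^2\,d\rho .
\]
Given $N$, each of its points lies in $N-N'$ with probability at least $\vartheta$. Let $\varepsilon'_x$ be new independent signs. By the contraction principle and Jensen's inequality,
\[
\vartheta R\le\E\sup_s\sum_{x\in N-N'}\varepsilon'_xs(x)\le\E\sup_s\sum_{x\in U}\varepsilon_xs(x).
\]
The last sum equals $\int s\,d(N-\widetilde N)$, where $\widetilde N$ is obtained from $N$ by reversing all the signs $\varepsilon_x$. Since $\widetilde N$ has the same law as $N$, we get $\vartheta R\le2\,\E\sup_s|I(s)|$. Now use Proposition~\ref{prop:expl} c), whose proof needs only (C1).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gibbs}}
a) Properties (LS) and (T) follow from Theorem~\ref{thm:main}. For (T$'$) we construct free points by a coupling in the manner of Edwards and Sokal \cite{ES}.

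Let $N^\circ$ be an independent PPP with intensity measure $\Lambda$. Consider the pairs of points $x,y$ of $N+N^\circ$ that do not both belong to $N$. Join each such pair independently with probability $f(x,y)$. Given $N+N^\circ$, the joint probability of the subset $N$ and the graph $\mathcal G$ is proportional to
\[
1\{N\text{ contains no edge of }\mathcal G\}\prod_{\{x,y\}\in\mathcal G}f(x,y)\prod_{\{x,y\}\notin\mathcal G}(1-f(x,y)).
\]
So, given the graph, $N$ is uniform among its independent sets. Let $U$ be the set of isolated vertices and put $N'=N\setminus U$. Given $(N',U)$, the points of $U$ belong to $N$ independently with probability $1/2$. Given $N$, a point $x\in N$ is isolated with probability $\exp(-\int f(x,y)\,\Lambda(dy))\ge e^{-B}$. Thus Lemma~\ref{lem:free} applies with $\vartheta=e^{-B}$.

b) We use the recursion and the square-root change of variable of \cite{MP}. Write $f_x=f(x,\cdot)$. For bounded $g\ge0$ put
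\[
\mathcal Z(g)=\int p(\xi)\prod_{y\in\xi}g(y)\,\Pi_1(d\xi),\qquad m(x,g)=\frac{\mathcal Z(g(1-f_x))}{\mathcal Z(g)}\in(0,1].
\]
By the Mecke formula, the derivative of $\log\mathcal Z$ at $g$ in a direction $g'$ is $\int g'(y)m(y,g)\,\Lambda(dy)$. Integrating along $g_r=g(1-rf_x)$ gives
\begin{equation}\label{eq:rec}
S(x,g):=-\log m(x,g)=\int_0^1\!\!\int g(y)f_x(y)\,m(y,g_r)\,\Lambda(dy)\,dr .
\end{equation}
For $g\le1$ we have $S\le B$.

Fix $h$ with $|h|\le1$. For $g\le1$, let $\omega(x,g)$ be the derivative of $\log m(x,g(1+\epsilon h))$ at $\epsilon=0$, that is,
\begin{equation}\label{eq:omega}
\omega(x,g)=\int h(y)g(y)\big[(1-f_x(y))\,m(y,g(1-f_x))-m(y,g)\big]\,\Lambda(dy).
\end{equation}
Then $|\omega|\le\Lambda(\X)$. Hence
\[
\Omega=\sup_{x,\;0\le g\le1}\sqrt{m(x,g)}\,\big|h(x)+\omega(x,g)\big|
\]
is finite. Differentiating \eqref{eq:rec}, we get
\[
\omega(x,g)=-\int_0^1\!\!\int g(y)f_x(y)\,m(y,g_r)\big(h(y)+\omega(y,g_r)\big)\,\Lambda(dy)\,dr .
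\]
The Cauchy--Schwarz inequality gives $|\omega(x,g)|\le\Omega\sqrt{B\,S(x,g)}$. Since $m=e^{-S}$ and $Se^{-S}\le1/e$, it follows that $\Omega\le1+\Omega\sqrt{B/e}$. Consequently
\[
|\omega|\le\Omega B\le\frac{B}{1-\sqrt{B/e}}=\kappa-1 .
\]

Now take $g=t\,c(\cdot,\eta)$. Then $c_t(y,\eta)=c(y,\eta)\,m(y,g)$, and \eqref{eq:omega} becomes $\omega(x,g)=t\int h(y)D_xc_t(y,\eta)\,\Lambda(dy)$. As $h$ is arbitrary,
\[
t\int|\Gamma_t(x,y)|\,\Lambda(dy)\le(\kappa-1)\,c_t(x).
\]
By the symmetry of $\Gamma_t$ and \eqref{eq:var}, the law $\PP_{t,\eta}$ satisfies (V).

c) Let $\X=\{1,2\}\times[0,1]$, and let $\Lambda$ be $n$ times Lebesgue measure on each copy, with $n>B$. Let $f=B/n$ for points on different copies and $f=0$ otherwise. The numbers $N_1,N_2$ of points on the two copies satisfy
\[
\PP(N_1=i,\,N_2=j)\propto\frac{n^{i+j}}{i!\,j!}\,(1-B/n)^{ij}.
\]
By Stirling's formula, $(N_1,N_2)/n$ concentrates, as $n\to\infty$, on the compact set of maximizers of
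\[
(y_1-y_1\log y_1)+(y_2-y_2\log y_2)-By_1y_2 .
\]
The maximizers have positive coordinates. A critical point $(y,y)$ satisfies $y=e^{-By}$, so $By>1$ because $B>e$. The second derivative at this point in the direction $(1,-1)$ is $2B-2/y>0$. Hence no maximizer lies on the diagonal. By symmetry, there is $\epsilon>0$ such that $\PP(|N_1-\E N_1|\ge\epsilon n)\ge1/4$ for all large $n$.

Let $\Sc$ consist of the functions that vanish on the second copy and are dyadic step functions with values $\pm1$ and integral zero on the first. Given the counts, the points are independent and uniform. Therefore
\[
Z=\sup_s|I(s)|=N_1,\qquad \var I(s)=\Sigma^2=\E N_1\le n .
\]
Both (T) and (T$'$) would make $\PP(|Z-\E Z|\ge\epsilon n)$ tend to zero, which is a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:dppcox}}
a) We use Macchi's formula \cite{Mac}. Let $v$ be a Hilbert-space-valued function such that $T=\int v\,v^*\,d\Lambda$ has finite trace. Then the process whose density with respect to $\Pi_1$ is proportional to the Gram determinant of $(v(x))_{x\in\eta}$ is determinantal, with kernel $\langle v(x),(1+T)^{-1}v(y)\rangle$ with respect to $\Lambda$.

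Every determinantal process with $\|K\|\le\varrho$ arises in this way, by diagonalizing $K(1-K)^{-1}$. We then have $\|T\|\le\varrho/(1-\varrho)$. By rescaling $\Lambda$ we may assume $\|v(x)\|=1$.

Let $v_\eta(x)$ be the component of $v(x)$ orthogonal to all $v(y)$ with $y\in\eta$, and let $T_\eta=\int v_\eta v_\eta^*\,d\Lambda$. Then $\|T_\eta\|\le\|T\|$, and $p(\eta+\xi)/p(\eta)$ is the Gram determinant of $v_\eta$ on $\xi$. In particular,
\[
c(x,\eta+\xi)\le c(x,\eta)=\|v_\eta(x)\|^2 .
\]
Macchi's formula applied to $\PP_{t,\eta}$ gives
\[
c_t(x)=G(x,x),\qquad\Gamma_t(x,y)=-|G(x,y)|^2,\qquad G(x,y)=\langle v_\eta(x),(1+tT_\eta)^{-1}v_\eta(y)\rangle .
\]
We have $G(x,x)\ge(1-\varrho)\|v_\eta(x)\|^2$, which is (C1). The kernel $|G|^2$ is positive semidefinite by Schur's product theorem, which gives (C2) with $k=0$.

Let $\delta=\min\{1-\varrho,1/2\}$, and take a determinantal process with kernel $K/(1-\delta)$. Put each of its points into $U$ with probability $2\delta$, and into $N'$ otherwise. Keeping all of $N'$, and each point of $U$ with probability $1/2$, is a thinning with retention probability $1-\delta$. So it produces $N$, with a proportion $\delta/(1-\delta)$ of free points. Proposition~\ref{prop:expl} and Lemma~\ref{lem:free} now give (T$'$).

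b) Up to a factor that does not depend on $\eta$,
\[
p_t(\eta)=\E\Big[e^{-(1-t)\int\Xi\,d\Lambda}\prod_{x\in\eta}\Xi(x)\Big].
\]
So $c_t$ and $\Gamma_t$ are the mean and the covariance function of $\Xi$ under the reweighted law with $r=1-t$. In particular $1/A\le c_t\le1$, and (C1) and (C2) follow. Finally, let $N'$ be a Cox process directed by $(\Xi-1/A)\Lambda$, and let $U$ be an independent PPP with intensity measure $2\Lambda/A$. This realizes $N$ with a proportion $1/A$ of free points, and we conclude as in a).\qed

\section{Proof of Theorem~\ref{thm:est}}

Put $\chi_m=\|\widehat\lambda_m-\lambda_m\|$. Below, $C$ and $\gamma$ are positive constants with the dependence stated in the theorem. The definition of $\widehat m$ gives, for every $m$ with $d_m\le n$,
\[
\|\widehat\lambda_{\widehat m}-\lambda\|^2\le\|\lambda_m-\lambda\|^2+\pen_m-\pen_{\widehat m}+2\chi_{m\vee\widehat m}\|\widehat\lambda_{\widehat m}-\lambda_m\| .
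\]
The last term is at most $4\chi_{m\vee\widehat m}^2+\frac12\|\widehat\lambda_{\widehat m}-\lambda\|^2+\frac12\|\lambda_m-\lambda\|^2$. Hence
\begin{equation}\label{eq:basic}
\|\widehat\lambda_{\widehat m}-\lambda\|^2\le3\|\lambda_m-\lambda\|^2+4\pen_m+8\sum_{i:\,d_i\le n}\big(\chi_i^2-\pen_i/4\big)_+ .
\end{equation}
Each summand satisfies
\begin{equation}\label{eq:two}
\big(\chi_i^2-\pen_i/4\big)_+\le\Big(\chi_i^2-2\kappa(\beta_0+1)\frac{d_i}n\Big)_++4\kappa\Big(\beta_0-\widehat\beta_0-\frac12\Big)_+ .
\end{equation}

Consider case (i). By Proposition~\ref{prop:expl} b) for the class $\{1\}$, the second term in \eqref{eq:two} has expectation at most $Ce^{-\gamma n}$.

For the first term, let $\Sc$ be a countable dense subset of the ball of radius $d_i^{-1/2}$ in the span of $\{\phi_j:|j|_\infty\le i\}$. Since $\sum_{|j|_\infty\le i}\phi_j^2=d_i$, these functions are bounded by one. We have $Z=n\chi_i/\sqrt{d_i}$. By \eqref{eq:var} and (C2), $\E Z^2\le\kappa n\beta_0$. Further, $V\le nL/d_i$ and $R\le\sqrt{nL}$. Proposition~\ref{prop:expl} b) and c) give
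\[
\PP\big(Z\ge\E Z+r\sqrt n\big)\le\exp\big(-\gamma r\,(d_i\wedge\sqrt n)\big)\qquad\text{for }r\ge1 .
\]
Since $Z^2\le2\kappa n\beta_0+2(Z-\E Z)_+^2$, integration of this bound yields
\[
\E\Big(\chi_i^2-2\kappa(\beta_0+1)\frac{d_i}n\Big)_+\le C\,\frac{d_i}n\,e^{-\gamma(d_i\wedge\sqrt n)} .
\]
The $d_i$ are distinct integers not exceeding $n$. So the sum in \eqref{eq:basic} has expectation at most $C/n$.

In case (ii), both terms on the right of \eqref{eq:two} are convex functionals of $N$. By Remark~\ref{rem:proj} we may replace $N$ by $2N'$ in their expectations. The process $N'$ satisfies (C1) and (C2) with $A=2$ and $k=0$, and $\var(\int s\,d(2N'))\le2\int s^2\,d\rho$. The same estimates therefore hold for $\kappa\ge2$. Taking expectations in \eqref{eq:basic} completes the proof.\qed

\end{document}
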